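\documentclass{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[linesnumbered,noend]{algorithm2e}

\newcommand{\graph}{\mathbf{G}}
\newcommand{\sch}{\mathbf{S}}
\newcommand{\SLabels}{\mathbf{L}}
\newcommand{\ddef}{\mathbf{def}}
\newcommand{\nodes}{\mathrm{Nodes}}
\newcommand{\neigh}{\mathit{neigh}}
\newcommand{\deps}{\mathit{dep}}
\newcommand{\Typing}{\mathit{Typing}}
\newcommand{\AND}{\mathbin{\mathsf{AND}}}
\newcommand{\OR}{\mathbin{\mathsf{OR}}}
\newcommand{\NOT}{\mathop{\mathsf{NOT}}}
\newcommand{\EMPTY}{\mathsf{EMPTY}}
\newcommand{\sat}{\vdash}
\newcommand{\match}{\vDash}
\newcommand{\recalgo}{\mathit{prove}}
\newcommand{\refinealgo}{\mathit{refine}}
\newcommand{\ex}[1]{\mathsf{#1}}

\begin{document}

\title{Short Proofs for the Semantics and Validation of Stratified Shapes Schemas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
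Shapes schemas are the formal core of the Shape Expressions language for RDF.
Boneva, Labra Gayo and Prud'hommeaux showed that a schema with stratified negation has a well-defined semantics: the typing built stratum by stratum is correct and does not depend on the stratification.
They also gave two validation algorithms.

We give short, self-contained proofs of these results.
To compare two stratifications, we glue their typings together at a lowest point of disagreement.
This needs no most refined stratification, no auxiliary semantics, and no finiteness of the graph.
For finite graphs and schemas we also prove both algorithms correct.
The recursive algorithm is handled by a stratified form of the reduction lemma of Kozen and Winskel, which determines the answer of every call, whatever its hypotheses.
\end{abstract}

\section{Introduction}
\label{sec:intro}

An application that consumes RDF data expects its nodes to carry certain properties with certain values.
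The Shape Expressions language (ShEx) states such expectations as named \emph{shapes}.
Shapes may refer to one another recursively and may be negated, so it is not obvious that a schema has a meaning at all.

Boneva, Labra Gayo and Prud'hommeaux~\cite{BLP} gave it one when negation is \emph{stratified}.
The shapes are arranged in layers, called strata, such that a shape never refers to a higher stratum and negates only shapes from lower ones.
The strata are then processed from the bottom up, and each gives shapes to as many nodes as it can.
For a graph $\graph$, a schema $\sch$ and a stratification $s$, the outcome is a set $\Typing(\graph,\sch,s)$ of node-shape pairs.

\paragraph{Contributions.}
We give a simpler proof of the main results of~\cite{BLP}, which we collect in one statement.

\begin{theorem}
\label{thm:main}
Let $\graph$ be an RDF graph and $\sch$ a shapes schema with stratified negation.
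\begin{enumerate}
\item For every stratification $s$ of $\sch$, the typing $\Typing(\graph,\sch,s)$ is correct.
\item This typing is the same for all stratifications $s$.
\item If $\graph$ and $\sch$ are finite, then the algorithm $\refinealgo$, adding one stratum per round, computes this typing, and the algorithm $\recalgo$ decides membership in it.
\end{enumerate}
\end{theorem}

After recalling the syntax (Sect.~\ref{sec:shapes}), we prove items~1 and~2 (Sect.~\ref{sec:semantics}) and then item~3 (Sect.~\ref{sec:validation}).
No external result is used.
There are two main simplifications.

The first concerns item~2.
If two stratifications gave different typings, then a piece of one and a piece of the other would form a correct typing that one of the two constructions has overlooked.
This is the whole argument.

The second concerns $\recalgo$.
We treat the hypotheses on its stack as axioms, so that every recursive call solves a validation problem of the same kind as the initial one.
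Correctness is then a single induction on the number of pairs not yet assumed.

\paragraph{Related Work.}
In~\cite{BLP}, item~1 is obtained by extending a lemma of~\cite{SBL} for the first stratum and by a union argument for the others.
Our proof of item~1 is that union argument, which goes back to Tarski~\cite{Tarski}, applied to all strata alike.
For item~2, \cite{BLP} outlines a reduction to a most refined stratification.
The correctness of $\recalgo$ is sketched there by induction along that stratification, with conditions on the strata of the hypotheses, separate arguments for the two directions, and a case analysis of the dependencies.
Items~1 and~2 were later extended to ShEx with inheritance~\cite{Inh}; our comparison does not cover the appendix of that paper.
The recent study~\cite{Common} of recursive shape languages refers to Apt, Blair and Walker~\cite{ABW} for independence of the stratification.

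Logic programming offers two classical routes to such independence.
The first cuts strata into strongly connected components, and shows that neither splitting a stratum nor exchanging unrelated strata changes the result (\cite{ABW}; see also~\cite[Ch.~15]{AHV}, and~\cite{VGD} for splitting of abstract operators).
The second introduces another semantics that mentions no stratification, such as perfect models~\cite{Prz} or stable models~\cite{GL}, and shows that the stratified construction yields its unique model.
The idea of comparing models where they first differ is present in that work, notably in~\cite{Prz}.
Here we apply it directly to the two given stratifications, measuring ``first'' by their sum.
Thus there are no splitting or exchange lemmas to prove, and no second semantics to define and relate to the first.

The algorithm $\recalgo$ is close to local model checking~\cite{SW,Winskel}.
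Winskel~\cite{Winskel} justifies his model checker by a reduction lemma that originates with Kozen~\cite{Kozen}: for a monotone operator $\varphi$ on sets, with $\nu$ denoting the greatest fixed point, $P \subseteq \nu X.\,\varphi(X)$ iff $P \subseteq \varphi(\nu X.\, P \cup \varphi(X))$.
Lemma~\ref{lem:reduction} and the way we use it are an adaptation of this idea to stratified schemas.

\paragraph{Introductory Example.}
Let $p$ be a property, and consider the schema $\sch_0$ and the graph $\graph_0$ below.
\begin{gather*}
\ex{Loop} \to \{p\}@\ex{Loop} \qquad
\ex{Stop} \to \NOT(\{p\}@\ex{Loop}) \qquad
\ex{Leaf} \to \EMPTY\\
\graph_0 = \{(u,p,v),\ (v,p,v),\ (x,p,y)\}
\end{gather*}
A $\ex{Loop}$ has exactly one outgoing triple, which has property $p$ and leads to a $\ex{Loop}$.
A $\ex{Stop}$ is a node for which this fails, and a $\ex{Leaf}$ has no outgoing triple.
The intended answer is that $u$ and $v$ have shape $\ex{Loop}$, that $x$ and $y$ have shape $\ex{Stop}$, and that $y$ has shape $\ex{Leaf}$.

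\paragraph{The RDF Graph Model.}
An \emph{RDF graph} $\graph$ is a set of triples $(n,p,o)$ in which the subject $n$ is an IRI or a blank node, the property $p$ is an IRI, and the object $o$ is an IRI, a blank node or a literal.
The subjects and objects form the set $\nodes(\graph)$.
We write $\neigh(n)$ for the set of triples of $\graph$ with subject $n$, and $\uplus$ for disjoint union.

\section{Shapes Schemas}
\label{sec:shapes}

The language and its semantics are those of~\cite{BLP}, in lighter notation.
A \emph{shapes schema} $\sch = (\SLabels,\ddef)$ consists of a set $\SLabels$ of \emph{labels} and of a shape expression $\ddef(L)$ for each $L \in \SLabels$.
It is finite if $\SLabels$ is.

\paragraph{Shape Expressions.}
These are generated by
\[
S \;::=\; V \;\mid\; E \;\mid\; S \AND S \;\mid\; S \OR S \;\mid\; \NOT S .
\]
Here $E$ is a triple expression, and $V$ is a \emph{value description}: a set of IRIs and literals that may also contain a constant $\mathsf{\_b}$ standing for all blank nodes.
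We call $V$ and $E$ \emph{atoms}.
As in~\cite{BLP}, shape expressions are taken in disjunctive normal form, so only atoms are negated.

\paragraph{Triple Expressions.}
The basic triple expressions are $\EMPTY$ and the \emph{triple patterns} $P@L$, where $P$ is a set of IRIs and $L \in \SLabels$.
The others are built with some-of ($E_1 \,|\, E_2$), each-of ($E_1 ; E_2$) and repetition ($E[l;m]$, with $l \in \mathbb{N}$ and $m \in \mathbb{N} \cup \{*\}$, where $*$ exceeds every number).

\section{Semantics of Shapes Schemas}
\label{sec:semantics}

We fix a graph $\graph$ and a schema $\sch = (\SLabels,\ddef)$.
In this section they may be infinite.

\subsection{Typings and Correctness}

Let $A = \nodes(\graph) \times \SLabels$.
We call its elements \emph{pairs} and its subsets \emph{typings}.
Two typings $X$ and $Y$ \emph{agree on} a set $B$ if $X \cap B = Y \cap B$.

For a typing $X$ and a set of triples $N$, the matching relation $X,N \match E$ is given by the following rules.
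\begin{itemize}
\item $X,\emptyset \match \EMPTY$.
\item $X,\{(n,p,o)\} \match P@L$ if $p \in P$ and $(o,L) \in X$.
\item $X,N \match E_1 \,|\, E_2$ if $X,N \match E_1$ or $X,N \match E_2$.
\item $X,N_1 \uplus N_2 \match E_1;E_2$ if $X,N_1 \match E_1$ and $X,N_2 \match E_2$.
\item $X,N_1 \uplus \dots \uplus N_r \match E[l;m]$ if $l \le r \le m$ and $X,N_j \match E$ for all $j$.
\end{itemize}
Under $X$, a node $n$ satisfies the atom $E$ if $X,\neigh(n) \match E$.
It satisfies the atom $V$ if $n \in V$, or if $n$ is blank and $\mathsf{\_b} \in V$.
The connectives have their Boolean meaning.
For a pair $a = (n,L)$, we write $X \sat a$ when $n$ satisfies $\ddef(L)$ under $X$.

\begin{definition}[correct typing]
A typing $X$ is \emph{correct} if $X \sat a$ for all $a \in X$.
\end{definition}

\begin{example}[No greatest correct typing]
For $\graph_0$ and $\sch_0$, the typings $\{(v,\ex{Loop})\}$ and $\{(u,\ex{Stop})\}$ are both correct, but no correct typing contains both pairs.
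One has to settle $\ex{Loop}$ before $\ex{Stop}$.\qed
\end{example}

\subsection{Stratified Negation}

\begin{definition}[stratification]
A \emph{stratification} of $\sch$ is a map $s \colon \SLabels \to \{1,\dots,k\}$, for some $k \ge 1$, such that $s(L') \le s(L)$ whenever $L'$ occurs in $\ddef(L)$, and $s(L') < s(L)$ whenever it occurs there under $\NOT$.
The schema has \emph{stratified negation} if such a map exists.
\end{definition}

Given $s$, the \emph{stratum} of a pair $a = (n,L)$ is $s(a) = s(L)$.
We put $A_i = \{a \in A \mid s(a) \le i\}$, so that $A_0 = \emptyset$ and $A_k = A$.
Let $\deps(a)$ be the set of pairs $(o,L')$ such that $o$ is the object of a triple of $\neigh(n)$ and $L'$ occurs in $\ddef(L)$.
A set $B \subseteq A$ is \emph{closed} if $\deps(a) \subseteq B$ for all $a \in B$.
Each $A_i$ is closed.

The next lemma is all that the proofs need to know about the language.

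\begin{lemma}
\label{lem:basic}
Let $s$ be a stratification, $X$ and $Y$ typings, and $a$ a pair.
\begin{description}
\item[Locality.] If $X$ and $Y$ agree on $\deps(a)$, then $X \sat a$ iff $Y \sat a$.
\item[Monotonicity.] If $a \in A_i$, $X \subseteq Y$, and $X$ and $Y$ agree on $A_{i-1}$, then $X \sat a$ implies $Y \sat a$.
\end{description}
\end{lemma}
\begin{proof}
Let $a = (n,L)$ and consider the atoms of $\ddef(L)$ at $n$.
A value description ignores the typing.
For a triple expression $E$, let $D_E$ be the set of pairs of $\deps(a)$ whose label occurs in $E$.
A derivation of $X,\neigh(n) \match E$ uses $X$ only through premises $b \in X$ with $b \in D_E$, so it remains valid for every typing that contains $X \cap D_E$.

Hence, if $X$ and $Y$ agree on $\deps(a)$, every atom has the same truth value under both.
Under the assumptions of monotonicity, an atom true under $X$ is true under $Y$, and a negated atom $E$ has the same truth value under both because $D_E \subseteq A_{i-1}$.
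The claim follows since $\mathsf{AND}$ and $\mathsf{OR}$ are monotone.\qed
\end{proof}

\subsection{The Maximal Correct Typing}

\begin{definition}[typing of a stratification]
\label{def:typing}
Let $s \colon \SLabels \to \{1,\dots,k\}$ be a stratification and let $T_0 = \emptyset$.
For $1 \le i \le k$, an \emph{$i$-candidate} is a correct typing $X \subseteq A_i$ with $X \cap A_{i-1} = T_{i-1}$, and $T_i$ is the union of all $i$-candidates.
We set $\Typing(\graph,\sch,s) = T_k$.
\end{definition}

This is Definition~4 of~\cite{BLP}, because the correct typings for the schema restricted to its first $i$ strata are exactly the correct typings contained in $A_i$.
The next two propositions are items~1 and~2 of Theorem~\ref{thm:main}.

\begin{proposition}
\label{prop:correct}
For $1 \le i \le k$, the typing $T_i$ is the greatest $i$-candidate.
Consequently $T = \Typing(\graph,\sch,s)$ is correct, and $T \cap A_i = T_i$ for all $i$.
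\end{proposition}
\begin{proof}
By induction, $T_{i-1}$ is a correct subset of $A_{i-1}$, so it is an $i$-candidate.
Thus $T_i$ is the union of a nonempty family of $i$-candidates, which gives $T_i \subseteq A_i$ and $T_i \cap A_{i-1} = T_{i-1}$.
Any $a \in T_i$ lies in some $i$-candidate $X$.
Then $X \sat a$, and $T_i \sat a$ by monotonicity.\qed
\end{proof}

\begin{example}[Two stratifications]
The labels $\ex{Loop},\ex{Stop},\ex{Leaf}$ of $\sch_0$ can be given the strata $1,2,2$ or the strata $2,3,1$.
These two stratifications treat $\ex{Loop}$ and $\ex{Leaf}$ in opposite orders, so their constructions cannot be compared round by round.
This is why the next proof orders pairs by the sum of their two strata.\qed
\end{example}

\begin{proposition}
\label{prop:independent}
If $s$ and $t$ are stratifications of $\sch$, then $\Typing(\graph,\sch,s) = \Typing(\graph,\sch,t)$.
\end{proposition}
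\begin{proof}
Call these typings $T$ and $U$, and suppose that they differ.
Among the pairs that belong to exactly one of them, choose $a$ with $s(a) + t(a)$ least.
By symmetry, assume $a \in U \setminus T$.
Let $i = s(a)$, with $A_i$, $T_i$ and candidates referring to $s$, and put
\[
B = \{b \in A \mid s(b) \le s(a) \text{ and } t(b) \le t(a)\},
\qquad
X = (T \cap A_{i-1}) \cup (U \cap B).
\]
Pairs in $A_{i-1} \cap B$ have a smaller sum than $a$, so $T$ and $U$ agree on this set.
Therefore $X$ agrees with $T$ on $A_{i-1}$ and with $U$ on $B$.
Both sets are closed, and $T$ and $U$ are correct, so locality gives $X \sat b$ for every $b \in T \cap A_{i-1}$ and every $b \in U \cap B$.
Thus $X$ is correct.
As $X \subseteq A_i$ and $X \cap A_{i-1} = T_{i-1}$, it is an $i$-candidate.
Hence $a \in X \subseteq T_i \subseteq T$, a contradiction.\qed
\end{proof}

We may therefore write $\Typing(\graph,\sch)$ for this typing, called the \emph{maximal correct typing} in~\cite{BLP}.
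A node $n$ \emph{has shape} $L$ if $(n,L) \in \Typing(\graph,\sch)$.

\section{Validation}
\label{sec:validation}

We turn to item~3 of Theorem~\ref{thm:main}.
From now on $\graph$ and $\sch$ are finite, so $A$ is finite, and $s \colon \SLabels \to \{1,\dots,k\}$ is an arbitrary stratification.
As in~\cite{BLP}, the algorithms take the test $X \sat a$ as a primitive.
This test is effective when membership in the value descriptions and property sets is decidable.

\subsection{Refinement Algorithm}

In round $i$, Algorithm~\ref{algo:refine} adds all pairs of stratum $i$ and then discards failing pairs in any order.
The repeated sweeps of~\cite[Algorithm~1]{BLP} are one such order.\footnote{We follow the comments in that pseudocode, and the description in~\cite[Sect.~5]{Inh}, according to which round $i$ concerns stratum $i$ alone.
The printed loops range over all strata up to $i$, which cannot be intended: for $\graph_0$ and $\sch_0$, reinserting $(y,\ex{Loop})$ in a later round could cause $(x,\ex{Stop})$ to be discarded.}

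\begin{algorithm}[ht]
$X \gets \emptyset$\;
\For{$i$ from $1$ to $k$}{
  $X \gets X \cup (A_i \setminus A_{i-1})$\;
  \While{some $a \in X$ of stratum $i$ has $X \nvdash a$}{
    remove $a$ from $X$\;
  }
}
\Return{$X$}\;
\caption{$\refinealgo(\graph,\sch,s)$.\label{algo:refine}}
\end{algorithm}

\begin{proposition}
\label{prop:refine}
For finite $\graph$ and $\sch$ and any stratification $s$, $\refinealgo(\graph,\sch,s)$ terminates and returns $\Typing(\graph,\sch,s)$.
\end{proposition}
\begin{proof}
We show that round $i$ turns $T_{i-1}$ into $T_i$.
On entering the while loop,
\[
T_i \subseteq X \subseteq A_i \quad\text{and}\quad X \cap A_{i-1} = T_{i-1}.
\]
As long as this holds, monotonicity gives $X \sat a$ for all $a \in T_i$, so each removal preserves it.
The loop stops since $X$ is finite.
Then $X \sat a$ for all $a \in X$: on stratum $i$ by the exit condition, and below it because $T_{i-1} \subseteq T_i$.
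So $X$ is an $i$-candidate containing $T_i$, that is, $X = T_i$.\qed
\end{proof}

\subsection{Recursive Algorithm}

Algorithm~\ref{algo:prove} checks one pair $a$ under a set $H$ of hypotheses, initially empty.
It is Algorithm~2 of~\cite{BLP}, with the stack replaced by the set of its elements.

\begin{algorithm}[ht]
$K \gets H \cup \{a\}$\;
$D \gets \{\, b \in \deps(a) \setminus K \mid \recalgo(b,K) \text{ returns true} \,\}$\;
\Return{the truth value of $K \cup D \sat a$}\;
\caption{$\recalgo(a,H)$, for a pair $a \notin H$.\label{algo:prove}}
\end{algorithm}

To say what a call computes, we make its hypotheses into axioms.
For $H \subseteq A$, define
\[
X \sat_H a \quad\text{iff}\quad a \in H \ \text{ or } \ X \sat a .
\]
For each pair $a$, this condition is either always true or the same as $X \sat a$.
So Lemma~\ref{lem:basic} holds for $\sat_H$, and therefore Definition~\ref{def:typing} and Proposition~\ref{prop:correct} apply with $\sat_H$ in place of $\sat$.
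We write $T^H_i$ and $T^H = T^H_k$ for the resulting typings.
In particular $T^\emptyset = \Typing(\graph,\sch,s)$.

\begin{example}[A false hypothesis]
For $\graph_0$, $\sch_0$ and $H = \{(y,\ex{Loop})\}$, the typing $T^H$ gains $(x,\ex{Loop})$ and loses $(x,\ex{Stop})$ compared with $T^\emptyset$.
Accordingly, under $H$ the algorithm accepts the first pair and rejects the second.\qed
\end{example}

\begin{lemma}[Reduction]
\label{lem:reduction}
Every $H \subseteq A$ satisfies $H \subseteq T^H$.
Moreover, if $a \notin H$ and $K = H \cup \{a\}$, then $a \in T^H$ iff $T^K \sat a$.
\end{lemma}
\begin{proof}
If $h \in H$ has stratum $i$, then $T^H_{i-1} \cup \{h\}$ is an $i$-candidate for $\sat_H$ by monotonicity.
This proves the first claim.

For the second, let $i = s(a)$.
The relations $\sat_H$ and $\sat_K$ can differ only at $a$, which is outside $A_{i-1}$, so $T^H_{i-1} = T^K_{i-1}$.
Hence a typing $X$ containing $a$ is an $i$-candidate for $\sat_H$ iff it is an $i$-candidate for $\sat_K$ and $X \sat a$.
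Now $a \in T^H$ means that such an $X$ exists.
The greatest $i$-candidate for $\sat_K$ is $T^K_i$, and it contains $a$ by the first claim.
So, by monotonicity, such an $X$ exists iff $T^K_i \sat a$.
By locality, this is equivalent to $T^K \sat a$.\qed
\end{proof}

\begin{proposition}
\label{prop:prove}
Let $\graph$ and $\sch$ be finite and $s$ a stratification.
For all $H \subseteq A$ and $a \in A \setminus H$, the call $\recalgo(a,H)$ terminates, and it returns true iff $a \in T^H$.
In particular, $\recalgo(a,\emptyset)$ decides whether $a \in \Typing(\graph,\sch,s)$.
\end{proposition}
\begin{proof}
We use induction on $|A \setminus H|$.
There are finitely many recursive calls, all with the strictly larger set $K$.
So they terminate and yield $D = (T^K \cap \deps(a)) \setminus K$.
Since $K \subseteq T^K$, the typings $K \cup D$ and $T^K$ agree on $\deps(a)$.
By locality the call returns true iff $T^K \sat a$, and by Lemma~\ref{lem:reduction} this holds iff $a \in T^H$.\qed
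\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\subsection{On the Answers of the Recursive Algorithm}

It is pointed out in~\cite{BLP} that an inner call of $\recalgo$ may accept a pair outside $\Typing(\graph,\sch)$, so that its answer cannot be cached without care.
Proposition~\ref{prop:prove} says exactly what such an answer means: it is the right answer for $T^H$, where $H$ is the set of hypotheses of that call.

Note also that $\recalgo$ never consults $s$, and that Proposition~\ref{prop:prove} was proved for an arbitrary $s$ without using Proposition~\ref{prop:independent}.
For finite graphs and schemas, independence of the stratification is thus an immediate consequence of the correctness of $\recalgo$, and even the gluing argument can be omitted.

\section{Conclusion}
\label{sec:concl}

We have proved that the semantics of stratified shapes schemas is well defined, and that both validation algorithms implement it on finite inputs.
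Correctness of the typing comes from a union, independence from gluing two typings, and the recursive algorithm from treating hypotheses as axioms.
The syntax of the language enters only through Lemma~\ref{lem:basic}.
To carry Theorem~\ref{thm:main} over to an extension, for instance one with inverse properties or property paths, it is enough to define $\deps$ so that the sets $A_i$ remain closed and to check that lemma again.

\end{document}
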